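# Degrees of Synthesis for Prescribed Learning of Indexed Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indexed family is prescribed learnable if every hypothesis space containing it admits a learner, and uniformly learnable if that learner can be computed from the space. This work asks how much information separates the two notions, that is, which oracles can compute the learner. For finite, conservative, monotonic and strong-monotonic learning, the indices of finitely many languages suffice, and the least sufficient oracle has degree $\mathbf 0$ or $\mathbf 0'$. For non U-shaped and decisive learning, every r.e. degree and every degree r.e. in and above $\mathbf 0'$ occurs. The degree $\mathbf 0''$ always suffices and is sometimes needed, and some families have no least sufficient oracle. Moreover, prescribed non U-shaped learnability is $\Pi^0_4$-complete, so it has no characterization in the style of Angluin's tell-tale condition.

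## 1 Introduction

In Gold's model of inductive inference [8], a learner reads a list of the members of a language and has to settle on a name for it. Angluin [1] studied this task for indexed families, and Zeugmann and Lange [13] showed that under constraints such as conservativeness, success depends on the space from which the names are taken. Jain, Stephan and Ye [9] let an adversary choose this space. They call a family *prescribed* learnable if each hypothesis space has a learner, and *uniformly* learnable if one algorithm produces all these learners.

Their theorems separating the two notions share a feature: the prescribed learner has the indices of finitely many languages, such as the empty set, built into its program. This suggests a question. *Is that the only advantage of prescribed over uniform learning? If not, how hard can it be to find the learners which prescribed learnability promises?*

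We measure the difficulty by the least Turing degree which computes a learner from a program for the hypothesis space, and call it the *degree of synthesis*. For finite learning (Section 2), conservative learning (Section 3) and the two monotonic criteria (Section 5), built-in indices are indeed the only advantage, and the degree is $\mathbf 0$ or $\mathbf 0'$. The monotonic case rests on characterizations which replace the necessary conditions of [9].

The main results concern non U-shaped learning (Section 4), where the answer is different.

- Every r.e. degree and every degree r.e. in and above $\mathbf 0'$ is a degree of synthesis. Some families have no degree of synthesis.
- The largest degree of synthesis is $\mathbf 0''$. In particular, learners may exist for all hypothesis spaces although they cannot be found even in the limit.
- Prescribed learnability is $\Pi^0_4$-complete.

The closest earlier work is [9]. Baliga, Case and Jain [2] and Zilles [14] synthesize learners from a description of the class, whereas here the class is fixed and the hypothesis space varies. Beros [4] showed that explanatory learnability of uniformly r.e. families is $\Sigma^0_4$-complete. Two ideas are borrowed from recursion theory. The degree of synthesis is modelled on the degree of categoricity [6]. Furthermore, prescribed learning relates to uniform learning as Banach–Mazur functionals relate to recursive ones. Friedberg [7] separated those notions by four-quantifier completeness, which is the model for Corollary 16. Permitting and guessing which programs are total are standard techniques [12].

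We now fix the notation. Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering and $W_e$ the domain of $\varphi_e$. Let $\Phi_e(y)\ge y$ be the running time of $\varphi_e(y)$, which is $\infty$ in case of divergence. Tuples are coded by recursive bijections $\langle\cdots\rangle$ whose value is at least as large as each argument. The halting problem is $\mathbb K$ and its jump is $\mathbb K'$. For an r.e. set $C$, the part enumerated by stage $s$ is $C_s$, with $C_0=\emptyset$. A *majorant* of $h$ is a function $g:\mathbb N\to\mathbb N$ with $g(x)\ge h(x)$ for all $x$.

**Definition 1.** A sequence $\mathcal H=\{H_0,H_1,\ldots\}$ is an *indexed family with program* $e$ if $\varphi_e(\langle j,y\rangle)=H_j(y)$ for all $j,y$. It is a *hypothesis space for* an indexed family $\mathcal L=\{L_0,L_1,\ldots\}$ if every $L_a$ occurs in it.

A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ whose content, the set of numbers in it, is $L$. A finite string is *over* $L$ if its content is a subset of $L$. Each $L_a$ has a canonical text computed from $a$. A *learner* is a total recursive map $M$ from strings to $\mathbb N\cup\{?\}$. It *learns* $\mathcal L$ with respect to $\mathcal H$ if on every text for every $L_a$ it converges to some $j$ with $H_j=L_a$.

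The following constraints, taken as in [9], ignore the output "?". The learner $M$ is

- *finite* if it outputs at most one index on each text;
- *conservative* if $H_{M(\sigma)}\ne H_{M(\sigma\tau)}$ implies $\mathrm{content}(\sigma\tau)\not\subseteq H_{M(\sigma)}$;
- *strong-monotonic* if always $H_{M(\sigma)}\subseteq H_{M(\sigma\tau)}$;
- *monotonic* if $L_a\cap H_{M(\sigma)}\subseteq H_{M(\sigma\tau)}$ whenever $\sigma\tau$ is over $L_a$;
- *non U-shaped* [3] if on data from $L_a$ it never conjectures $L_a$, then another set, and then $L_a$ again;
- *decisive* [3] if it never returns to a set which it has abandoned.

For such a constraint $I$, the family $\mathcal L$ is *exactly* $I$ learnable if it has an $I$ learner with respect to itself. It is *prescribed* $I$ learnable if it has one with respect to each of its hypothesis spaces.

**Definition 2.** An $I$ *synthesizer* for $\mathcal L$ is a partial function $f$ such that, whenever $e$ is a program of a hypothesis space for $\mathcal L$, the value $f(e)$ is defined and $\varphi_{f(e)}$ is an $I$ learner for $\mathcal L$ with respect to that space. Let $\mathrm{Syn}_I(\mathcal L)$ be the class of all oracles $A$ for which some $I$ synthesizer is partial $A$-recursive. The least Turing degree in this class, if there is one, is the *degree of $I$ synthesis* of $\mathcal L$.

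The family $\mathcal L$ is *uniformly $I$ learnable with hints* if there is an $n$ such that an $I$ learner can be computed from any program of a hypothesis space for $\mathcal L$ together with any indices of $L_0,\ldots,L_{n-1}$ in that space.

**Remark 3.** The learners themselves use no oracle. Degree $\mathbf 0$ is uniform learnability in the sense of [9]. Uniform learnability with hints implies $\mathbb K\in\mathrm{Syn}_I(\mathcal L)$, since $\mathbb K$ can search for the hints.

Requiring $f$ to be total would measure something else. For finite learning of $\{L_0\}$, a total synthesizer together with $\mathbb K$ would decide the $\Sigma^0_2$-complete question whether a given indexed family contains $L_0$ at all.

The class $\mathrm{Syn}_I(\mathcal L)$ does not depend on the indexing of $\mathcal L$. Outside Section 4 we therefore assume that the $L_a$ with $a<|\mathcal L|$ list the family without repetition, and that the variables $a,b$ and the conjectures of exact learners range over these indices.

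Say that a learner *wavers on $L_a$ above $r$* if on the canonical text for $L_a$ it outputs indices $j_1,j_2,j_3$, in this order, with $H_{j_1}(y)\neq H_{j_2}(y)\neq H_{j_3}(y)$ for all $y\ge r$. Every $y\ge r$ then belongs to one conjecture and is missing from a later one.

**Lemma 4.** (a) *Let $V$ be an r.e. set of pairs $(a,k)$ with only finitely many $k$ for each $a$. From an index for $V$ one can compute a hypothesis space $\mathcal H(V)$ for $\mathcal L$ and a partial recursive function $\rho$ with the following property. If $(a,k)\in V$ and $\varphi_k$ learns $\mathcal L$ with respect to $\mathcal H(V)$, then $\rho(a,k)$ is defined and $\varphi_k$ wavers on $L_a$ above $\rho(a,k)$.*

(b) *Suppose there is an $a$ such that no $I$ learner for $\mathcal L$, in any hypothesis space, wavers on $L_a$. Then every oracle in $\mathrm{Syn}_I(\mathcal L)$ computes $\mathbb K$.*

**Proof.** (a) Let $F$ be a recursive set which agrees with $L_a$ on all $\langle a,2n\rangle$ and disagrees with it on all $\langle a,2n+1\rangle$. No finite variant of $F$ or $\overline F$ is in $\mathcal L$.

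Stage $s$ defines $H_j(s)$ for all $j$. The index $\langle a,n\rangle$ copies $L_a$ until it is *claimed*. If $\mathcal L$ is finite, the remaining indices denote $F$. Each pair $(a,k)$ enumerated into $V$ starts a process which inspects, in order, the outputs of $\varphi_k$ on the canonical text for $L_a$. The processes are dovetailed, with at most one inspection per stage.

When the process for $(a,k)$ sees an unclaimed index $\langle a,n\rangle$, it claims it. From then on the index copies $F$ if this is the first or third claim of the process, and $\overline F$ if it is the second. At its third claim the process stops, and $\rho(a,k)$ is the current stage.

For each $a$ only finitely many $\langle a,n\rangle$ are claimed, so we obtain a hypothesis space for $\mathcal L$. The indices for $L_a$ are exactly those $\langle a,n\rangle$ which are never claimed. A successful learner $\varphi_k$ outputs such an index. Its process would claim that index unless it had stopped before, so it makes three claims.

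(b) Let $V_z=\{(a,k):k\le t\}$ if $z$ enters $\mathbb K$ at stage $t$, and $V_z=\emptyset$ if $z\notin\mathbb K$. Let $k$ be the value of a synthesizer on the program of $\mathcal H(V_z)$. By (a), $(a,k)\notin V_z$. Hence $z\in\mathbb K$ iff $z\in\mathbb K_k$. ∎

## 2 Finite Learning

For finite learning only one degree occurs.

**Theorem 5.** *Every prescribed finitely learnable family is uniformly finitely learnable with hints and has degree of finite synthesis $\mathbf 0'$.*

**Proof.** Such a family is finite [9, Theorem 6]. Given a hint for each of its members, one can translate the conjectures of an exact finite learner. A finite learner never wavers, so Remark 3 and Lemma 4(b) give the degree. ∎

## 3 Conservative Learning

We use the following result [9, Theorem 9]: if $\mathcal L$ is prescribed conservatively learnable, then there are a number $n$ and a recursive function $r$ such that, for all $a\ge n$, the set $L_a$ contains every $y>r(a)$. The first half of the next proof makes explicit the uniformity in the converse, which is stated in [9].

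**Theorem 6.** *Every prescribed conservatively learnable family is uniformly conservatively learnable with hints. Its degree of conservative synthesis is $\mathbf 0$ if all its members are cofinite, and $\mathbf 0'$ otherwise.*

**Proof.** Take $n,r$ as above and an exact conservative learner $N$. If $N(\sigma)=a<n$, let $j(\sigma)$ be the hint for $L_a$. If $N(\sigma)=a\ge n$, let $j(\sigma)$ be the least $j$ such that $H_j$ agrees with $L_a$ up to $r(a)+|\sigma|$. In both cases $H_{j(\sigma)}\subseteq L_a$. If $N(\sigma)={?}$, let $j(\sigma)={?}$.

The learner $M$ repeats its previous output if that is an index of a set containing the data. Otherwise it outputs $j(\sigma)$. So $M$ is conservative. On a text for $L_b$, the index $j(\sigma)$ is correct for all long $\sigma$, and therefore $M$ eventually keeps some index $j(\sigma)$ forever. With $a=N(\sigma)$ we get $L_b\subseteq H_{j(\sigma)}\subseteq L_a$. As $N$ is conservative and learns $L_b$, these three sets are equal.

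If all members are cofinite, a finite change of $r$ allows $n=0$, so no hints are needed. Suppose instead that $L_a$ is coinfinite. Given $z$, let
$$H_{2s}=\begin{cases}L_a\cup\{t,t+1,\ldots\},&\text{if $z$ enters $\mathbb K$ at a stage } t>s;\\ L_a,&\text{otherwise.}\end{cases}$$
Let the odd indices list $\mathbb N$ and the other members of $\mathcal L$. On the canonical text for $L_a$, a conservative learner for this space outputs some index $2s$. No datum contradicts it, so it is correct. Thus $z\in\mathbb K$ iff $z\in\mathbb K_s$, and every synthesizer computes $\mathbb K$. ∎

## 4 Non U-Shaped Learning

Decisive learners are non U-shaped. Conversely, a non U-shaped learner can effectively be made decisive within the same hypothesis space [9, proof of Theorem 15]. So all results of this section hold for both criteria, and we write $\mathrm{Syn}(\mathcal L)$ for their common class of oracles.

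We begin with the upper bounds. The first lemma removes the quantifier over texts, in the spirit of Blum and Blum [5].

**Lemma 7.** *Let $\mathcal H$ be a hypothesis space for $\mathcal L$. Every non U-shaped learner $M$ for $\mathcal L$ with respect to $\mathcal H$ satisfies the following for all $a$ and all $\sigma$ over $L_a$.*

1. *If $M(\sigma)$ is an index for $L_a$, then so is every conjecture of $M$ on an extension of $\sigma$ over $L_a$.*
2. *On some extension of $\sigma$ over $L_a$, the learner $M$ outputs an index for $L_a$.*

*Conversely, from programs for $\mathcal H$ and for any learner $M$ with these two properties, one can compute a non U-shaped learner for $\mathcal L$ with respect to $\mathcal H$.*

**Proof.** The first part holds because every string over $L_a$ extends to a text for $L_a$.

For the converse, on an input of length $n$ and content $E$, consider the strings over $E$ of length at most $n$. Call $j$ a *candidate* if $M$ outputs $j$ on one of them. Call $j$ *refuted* if for two of them, $\sigma\subseteq\tau$, we have $M(\sigma)=j$ and $M(\tau)$ is an index whose set differs from $H_j$ below $n$. The new learner keeps its conjecture until it is refuted. When it needs a conjecture, it takes the least unrefuted candidate, and outputs "?" while there is none.

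Consider a text for $L_a$. By (1), no index for $L_a$ is ever refuted, so none is abandoned. By (2), some index $j^*$ for $L_a$ becomes a candidate, and every wrong candidate is eventually refuted for good. Once $j^*$ is a candidate, all newly adopted conjectures are at most $j^*$. So the learner converges to a correct index. ∎

**Theorem 8.** *If $\mathcal L$ is prescribed non U-shaped learnable, then $\mathbb K'\in\mathrm{Syn}(\mathcal L)$. The set of programs of such families is $\Pi^0_4$.*

**Proof.** Call $j$ *minimal* if $H_j\ne H_i$ for all $i<j$. This is a $\Sigma^0_1$ property, and $H_j=L_a$ is a $\Pi^0_1$ property. So (1) is $\Pi^0_2$ and (2) is $\Pi^0_3$. We replace (2) by the following $\Pi^0_2$ condition.

3. For all $a$, all $\sigma$ over $L_a$ and all minimal $j$: either $H_j\ne L_a$, or $M$ outputs $j$ on some extension of $\sigma$ over $L_a$.

Since $\mathcal H$ contains $\mathcal L$, condition (3) implies (2). For programs $l$ of $\mathcal L$ and $e$ of $\mathcal H$, let $Q(l,e,k)$ be the $\Pi^0_2$ formula saying that $\varphi_k$ is total and satisfies (1) and (3).

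Assume that $\mathcal L$ is prescribed non U-shaped learnable. Let $\pi$ be a recursive function whose range is the set of minimal indices of $\mathcal H$. Then $\{H_{\pi(0)},H_{\pi(1)},\ldots\}$ is also a hypothesis space for $\mathcal L$, so it has a non U-shaped learner. Applying $\pi$ to its conjectures gives a non U-shaped learner with respect to $\mathcal H$ which outputs only minimal indices. This learner satisfies (1) and (3).

Thus $\mathbb K'$ can find a $k$ with $Q(l,e,k)$, and Lemma 7 turns $k$ into the required learner. The same argument shows that $\mathcal L$ is prescribed non U-shaped learnable iff
$$\forall e\,[\,e\text{ is a program of a hypothesis space for }\mathcal L\ \Rightarrow\ \exists k\,Q(l,e,k)\,].$$
The premise is $\Pi^0_3$ and the conclusion is $\Sigma^0_3$. Being a program of an indexed family is $\Pi^0_2$, so the whole condition on $l$ is $\Pi^0_4$. ∎

All lower bounds come from one construction. We show a learner an infinite set $B$ and spoil its first conjecture for $B$ by adding elements. After the learner has abandoned this conjecture, we may put the spoiled set into the family, which forces a U-shape. The difficulty is to keep the family prescribed learnable. For this, the added elements diagonalize against all hypothesis spaces with small programs. A learner working in one of those spaces can then verify that a conjecture is safe to abandon.

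**Definition 9.** A *site* is a tuple $c=(x,\alpha,k,m)$ with $x,k,m\in\mathbb N$ and $\alpha\subseteq\{0,\ldots,x-1\}$. Sites are identified with natural numbers. Here $k$ names a learner and $\alpha$ is a guess at
$$\alpha_x=\{i<x:\varphi_i\text{ is total}\}.$$
Let $B_c=\{\langle c,0,y\rangle:y\in\mathbb N\}$, with the text $\langle c,0,0\rangle,\langle c,0,1\rangle,\ldots$. Stage $s$ *shows* the output of $\varphi_k$ on an initial segment of this text if the segment has length at most $s$ and $\varphi_k$ halts within $s$ steps on it and on all its prefixes.

- Let $t_c$ be the first stage showing an output of the form $2\langle c,n\rangle$, and let $j_c$ be the first such output.
- Let $s_c\ge t_c$ be the first stage showing two different outputs of this form.

These stages are $\infty$ if they do not exist. The relations $t_c\le s$ and $s_c\le s$ are decidable.

If $t_c<\infty$, put $p(c,i,j)=\langle c,2,\langle t_c,i,j\rangle\rangle$. For $t_c\le s\le\infty$, let $D_{c,s}$ consist of

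- all $\langle c,0,y\rangle$ with $y\le s$;
- the element $\langle c,1,t_c\rangle$;
- all $p(c,i,j)$ such that $i\in\alpha$ and $\varphi_i(\langle j,p(c,i,j)\rangle)$ halts with output $0$ within $s$ steps.

If $s_c<\infty$, let $D_c=D_{c,s_c}$. The site $c$ is *timely* if $s_c<\infty$ and for each $i<x$ with $i\notin\alpha$ there is a $y\le m$ with $\Phi_i(y)>s_c$. For an r.e. set $Z$ of timely sites, let
$$\mathcal L(Z)=\{B_c:c\text{ is a site}\}\cup\{D_c:c\in Z\}.$$

Each $D_{c,s}$ agrees with $B_c$ below $t_c$ and is not a subset of $B_c$. The set $D_c$ is finite, and its canonical index is computable from $c$ and $s_c$. The timely sites form an r.e. set. An indexing of $\mathcal L(Z)$ is obtained by assigning to $\langle c,n\rangle$ the set $D_c$ if $c\in Z_n$, and $B_c$ otherwise.

These families are combinatorially simple: every member meets at most one other member, and none contains another. In a space listing only members of $\mathcal L(Z)$, conjecturing the least consistent index already learns the family conservatively.

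The next lemma isolates the information which a synthesizer needs.

**Lemma 10.** *Let $i$ be a program of a hypothesis space $\mathcal H$ for $\mathcal L(Z)$. Let $\beta$ be a recursive function with $s_c\le\beta(c)$ for all $c=(x,\alpha,k,m)\in Z$ with $x\le i$. From $i$ and a program for $\beta$ one can compute a non U-shaped learner for $\mathcal L(Z)$ with respect to $\mathcal H$.*

**Proof.** Given $c=(x,\alpha,k,m)$ and $j,y$ with $H_j(y)\ne B_c(y)$, we first compute a number $b(c,j,y)$ such that
$$c\in Z\ \text{ and }\ H_j=D_c\quad\Longrightarrow\quad s_c\le b(c,j,y).\tag{$*$}$$
There are four cases.

1. If $x\le i$, take $\beta(c)$.
2. If $i<x$ and $i\notin\alpha$, take $\max\{\Phi_i(0),\ldots,\Phi_i(m)\}$. This is finite since $\varphi_i$ is total, and it exceeds $s_c$ if $c$ is timely.
3. If $i\in\alpha$ and $t_c>y$, take $0$. If $D_c$ exists, it agrees with $B_c$ at $y$, so $H_j\ne D_c$.
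4. If $i\in\alpha$ and $t_c\le y$, let $p=p(c,i,j)$ and take $\Phi_i(\langle j,p\rangle)$. If $s_c$ is finite and exceeds this number, then $p\in D_c$ iff $p\notin H_j$, so $H_j\ne D_c$.

Now consider an input of length $n$ and content $E$. If $E=\emptyset$, the learner outputs "?". Otherwise let $c$ be the first component of the first datum. Put $G=B_c$ if $E\subseteq B_c$, and $G=D_c$ if $E\not\subseteq B_c$ and $s_c\le n$. In the remaining case the learner repeats its previous output.

When $G$ is defined, the previous conjecture $j$ is *dismissed* if $H_j$ differs from $G$ below $n$, with one exception. It is not dismissed if $G=B_c$ and, for the least point $y$ of difference,
$$s_c\le b(c,j,y)\quad\text{and}\quad E\subseteq D_c.$$
This is decidable. A conjecture which is not dismissed is repeated. After a dismissal or a "?", the learner outputs the least $j'\le n$ such that $H_{j'}$ agrees with $G$ below $n$, or "?" if there is none.

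A correct conjecture $j$ is never dismissed. This is clear whenever $G$ is the target. Otherwise the target is $D_c$ with $c\in Z$, and $G=B_c$. Then the exception applies by $(*)$. So the learner is non U-shaped.

On a text for a member of $\mathcal L(Z)$, the set $G$ eventually equals the target. Every wrong conjecture is eventually dismissed, since the exception cannot hold forever on a text for the infinite set $B_c$. For large $n$, the replacement $j'$ is the least index of the target. So the learner converges to a correct index. ∎

Next we build the hypothesis spaces which are hard for a synthesizer. A *deadline* is a function $d:\mathbb N\to\mathbb N\cup\{\infty\}$, given by a program deciding the relation $s\le d(m)$. Let $m_x$ be so large that every non-total $\varphi_i$ with $i<x$ is undefined at some $y\le m_x$.

**Lemma 11.** *From $x,\alpha,d$ one can compute a number $e(x,\alpha,d)$ with the following properties. Suppose that $\alpha=\alpha_x$ or that all values of $d$ are finite. Then $e(x,\alpha,d)$ is a program of a hypothesis space for $\mathcal L(Z)$. If moreover $\varphi_k$ is a non U-shaped learner for $\mathcal L(Z)$ with respect to this space and $c=(x,\alpha,k,m)$, then:*

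(a) *if $c\in Z$, then $s_c>d(m)$;*

(b) *if $\alpha=\alpha_x$, $m\ge m_x$ and $d(m)=\infty$, then $c$ is timely.*

**Proof.** For each site $c=(x,\alpha,k,m)$ with the given $x,\alpha$ such that $t_c$ is finite and at most $d(m)$, put
$$H_{j_c}=D_{c,\min\{s_c,d(m)\}}.$$
For all other even indices put $H_{2\langle c,n\rangle}=B_c$. Put $H_{2\langle c,n\rangle+1}=D_c$ if $c\in Z_n$, and $H_{2\langle c,n\rangle+1}=\emptyset$ otherwise. Every member of $\mathcal L(Z)$ occurs in this sequence.

The program $e(x,\alpha,d)$ decides whether $z\in H_{2\langle c,n\rangle}$ as follows. If $t_c>z$, the answer is $B_c(z)$. Otherwise $t_c$ and $j_c$ are known, so it is known which clause applies. The only case needing an unbounded computation is that of the index $j_c$ and $z=p(c,i,j)$ with $i\in\alpha$. Here the program runs $\varphi_i(\langle j,z\rangle)$ until it halts or the number of steps exceeds $\min\{s_c,d(m)\}$. This ends if $\varphi_i$ is total or $d(m)$ is finite.

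(a) Suppose $c\in Z$ and $s_c\le d(m)$. Then $H_{j_c}=D_c$. Within the first $s_c$ items of the text for $B_c$, the learner outputs $j_c$ and later another index $2\langle c,n\rangle$, which denotes $B_c$. These items lie in $D_c$, and $D_c\in\mathcal L(Z)$. Continuing them to a text for $D_c$ produces a U-shape.

(b) On the text for $B_c$ the learner converges to an index for $B_c$, which has the form $2\langle c,n\rangle$. So $t_c<\infty$. As $H_{j_c}$ contains $\langle c,1,t_c\rangle$, the limit is not $j_c$. Hence $s_c<\infty$, and $c$ is timely by the choice of $m_x$. ∎

In the first application, an r.e. set decides which sites enter $Z$.

**Theorem 12.** *Every r.e. degree is the degree of non U-shaped synthesis of an indexed family.*

**Proof.** Let $C$ be r.e., and let $Z$ consist of the timely sites $c=(x,\alpha,k,m)$ with $x\in C-C_{s_c}$.

Given $i$, the oracle $C$ finds a stage by which all elements of $C\cap\{0,\ldots,i\}$ have appeared. This stage bounds $s_c$ for all $c\in Z$ with $x\le i$. Lemma 10 with a constant $\beta$ gives $C\in\mathrm{Syn}(\mathcal L(Z))$.

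Conversely, let $f$ be a partial $A$-recursive synthesizer. Given $x$, let $d$ be the constant deadline whose value is the stage at which $x$ enters $C$, or $\infty$ if $x\notin C$. Run $f$ on $e(x,\alpha,d)$ for all $\alpha$ in parallel, and wait for one of two events:

1. $x$ appears in $C$;
2. for some $\alpha$, the value $k=f(e(x,\alpha,d))$ has been returned and a timely site $c=(x,\alpha,k,m)$ has been found.

If $x\notin C$, the second event occurs, by Lemma 11(b) for $\alpha_x$. So the wait always ends.

In the second event, $x\in C$ iff $x\in C_{s_c}$. Otherwise we would have $c\in Z$ and $s_c<d(m)<\infty$. Since $d$ is then finite, Lemma 11 would apply whether or not the guess $\alpha$ is right, and part (a) would be violated. Thus $C\le_T A$. ∎

In the second application, all learners for certain hypothesis spaces are forced to have large programs.

**Theorem 13.** *Let $h:\mathbb N\to\mathbb N\cup\{\infty\}$ be such that the relation $q<h(x)$ is $\Sigma^0_2$. From a $\Sigma^0_2$ index for this relation one can compute a program of an indexed family $\mathcal L_h$ with the following properties.*

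(a) *$\mathcal L_h$ is prescribed non U-shaped learnable iff all values of $h$ are finite.*

(b) *Every oracle in $\mathrm{Syn}(\mathcal L_h)$ computes a majorant of $h$.*

(c) *Every oracle which computes both $\mathbb K$ and a majorant of $h$ is in $\mathrm{Syn}(\mathcal L_h)$.*

**Proof.** Choose a recursive $g$ such that $q<h(x)$ iff $W_{g(x,q)}$ is finite. Put
$$w(x,q,s)=\sum_{u\le q}|W_{g(x,u),s}|,\qquad d_{x,q}(m)=\sup\{s:w(x,q,s)\le m\}.$$
The function $w$ is nondecreasing in $q$ and $s$, and it is bounded in $s$ iff $q<h(x)$. Each $d_{x,q}$ is a deadline, and all its values are finite if $q\ge h(x)$.

For each $(x,\alpha,k,q)$ with $k\le q$, start a dovetailed search for an $m$ such that $c=(x,\alpha,k,m)$ is timely and $w(x,q,s_c)\le m$. The search puts the first such site which it finds into $Z$ and then stops. Let $\mathcal L_h=\mathcal L(Z)$.

*Claim. If $q<h(x)$ and $\varphi_k$ is a non U-shaped learner for $\mathcal L_h$ with respect to the space with program $e(x,\alpha_x,d_{x,q})$, then $k\ge h(x)$.*

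Suppose that $k<h(x)$, and let $q'=\max\{q,k\}<h(x)$. Choose $m\ge m_x$ with $w(x,q',s)\le m$ for all $s$. Then $d_{x,q}(m)=\infty$, so $(x,\alpha_x,k,m)$ is timely by Lemma 11(b). Hence the search for $(x,\alpha_x,k,q')$ succeeds and puts some $c=(x,\alpha_x,k,m')$ into $Z$. For this site,
$$w(x,q,s_c)\le w(x,q',s_c)\le m'.$$
So $s_c\le d_{x,q}(m')$, contrary to Lemma 11(a). This proves the claim.

(c) Given $i$, use the majorant to find a number $v\ge h(0),\ldots,h(i)$. There are only finitely many searches with $x\le i$ and $q<v$. Use $\mathbb K$ to decide which of them succeed, and let $b$ bound $s_c$ for the sites which they find.

Any other $c=(x,\alpha,k,m)\in Z$ with $x\le i$ is found by a search with $q\ge v$, and so satisfies $w(x,v,s_c)\le m$. Define
$$\beta(c)=b+\min\{s:w(x,v,s)>m\}$$
for sites with $x\le i$, and $\beta(c)=0$ for all other sites. This function is total since $v\ge h(x)$ for $x\le i$, and a program for it is computable from $b,v,i$. Now apply Lemma 10.

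(a) If all values of $h$ are finite, then (c) shows that $\mathrm{Syn}(\mathcal L_h)$ is nonempty. If $h(x)=\infty$, then by the claim the space with program $e(x,\alpha_x,d_{x,0})$ has no non U-shaped learner.

(b) Let $f$ be a partial $A$-recursive synthesizer. By (a), all values of $h$ are finite. Given $x$, search by dovetailing for a $q$ such that $f(e(x,\alpha,d_{x,q}))$ is defined for all $\alpha\subseteq\{0,\ldots,x-1\}$. Every $q\ge h(x)$ qualifies by Lemma 11, so the search ends. Output the maximum of $q$ and these $2^x$ values. Either $q\ge h(x)$, or the value for $\alpha_x$ is at least $h(x)$ by the claim. ∎

In particular, the bound of Theorem 8 is attained.

**Corollary 14.** *Every degree r.e. in and above $\mathbf 0'$ is a degree of non U-shaped synthesis. In particular, there is a prescribed non U-shaped learnable family $\mathcal L$ with $\mathrm{Syn}(\mathcal L)=\{A:A\ge_T\mathbb K'\}$. This family is not uniformly non U-shaped learnable with hints.*

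**Proof.** Let $E\ge_T\mathbb K$ have a $\mathbb K$-recursive enumeration. Let $h(x)$ be the maximum of the stages at which $x$ enters $\mathbb K$ and $E$, where a stage which does not exist counts as $0$. The relation $q<h(x)$ is r.e. in $\mathbb K$, and $E$ computes $h$. Any majorant of $h$ computes first $\mathbb K$ and then $E$. By Theorem 13, $\mathrm{Syn}(\mathcal L_h)=\{A:A\ge_T E\}$. The last assertion follows from Remark 3. ∎

For the next result we use two classical theorems, relativized to $\mathbb K$. There are two high r.e. degrees with infimum $\mathbf 0$ (Lachlan [10]; see also [12]). Every high degree computes a function which dominates all recursive functions (Martin [11]).

**Corollary 15.** *Some prescribed non U-shaped learnable family has no degree of non U-shaped synthesis.*

**Proof.** There are sets $E^0,E^1\ge_T\mathbb K$, r.e. in $\mathbb K$, whose degrees have infimum $\mathbf 0'$ and such that each $E^u$ computes a function $g_u$ dominating all $\mathbb K$-recursive functions. Approximate the computation of $g_u(x)$ along a $\mathbb K$-recursive enumeration of $E^u$, and let $h_u(x)$ be the largest value which appears. The oracle $E^u$ can find a stage from which the computation is final. So $h_u$ is finite-valued, $h_u\le_T E^u$ and $h_u\ge g_u$. Also, the relation $q<h_u(x)$ is $\Sigma^0_2$.

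Apply Theorem 13 to $h=\min\{h_0,h_1\}$. Both $E^0$ and $E^1$ are in $\mathrm{Syn}(\mathcal L_h)$. A least degree would therefore be at most $\mathbf 0'$, and $\mathbb K$ would compute a majorant of $h$. This is impossible, as $h$ dominates all $\mathbb K$-recursive functions. ∎

Allowing infinite values of $h$ gives the exact complexity of prescribed learnability.

**Corollary 16.** *The set of programs of prescribed non U-shaped learnable indexed families is $\Pi^0_4$-complete.*

**Proof.** The set is $\Pi^0_4$ by Theorem 8. Let $Y=\{n:\forall x\,\exists q\,R(n,x,q)\}$, where $R$ is $\Pi^0_2$. Let $h_n(x)$ be the least $q$ with $R(n,x,q)$, or $\infty$ if there is none. Then $q<h_n(x)$ iff $\neg R(n,x,u)$ holds for all $u\le q$, which is $\Sigma^0_2$ uniformly in $n$. By Theorem 13(a), $n\in Y$ iff $\mathcal L_{h_n}$ is prescribed non U-shaped learnable. ∎

**Remark 17.** Angluin's condition [1] asks for a program which enumerates finite tell-tale sets. It thus has the form "some program satisfies a $\Pi^0_3$ condition", which is $\Sigma^0_4$. By Corollary 16, no condition of this form characterizes prescribed non U-shaped learnability.

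Learnability with respect to one given space is also $\Sigma^0_4$, by Lemma 7. Hence no algorithm assigns to each indexed family a hardest hypothesis space, that is, one in which non U-shaped learnability implies non U-shaped learnability in all the others.

We leave open whether there are degrees of synthesis besides those in Theorem 12 and Corollary 14.

## 5 Monotonic Learning

Strong-monotonic learning behaves like finite learning.

**Theorem 18.** *Every prescribed strong-monotonically learnable family is uniformly strong-monotonically learnable with hints and has degree of strong-monotonic synthesis $\mathbf 0'$.*

**Proof.** The family is finite [9, Theorem 17], and a strong-monotonic learner never wavers. So the proof of Theorem 5 applies. ∎

For monotonic learning, [9, Theorems 19 and 20] show that all members of a uniformly learnable family are finite, and that almost all members of a prescribed learnable family are finite. The exact conditions involve the sets
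$$L_a^*=\bigcup\{L_b:L_a\subseteq L_b\}.$$

**Theorem 19.** (a) *$\mathcal L$ is prescribed monotonically learnable iff it is exactly monotonically learnable and there is a recursive $r$ with $L_a^*\subseteq\{0,\ldots,r(a)\}$ for almost all $a$. In this case $\mathcal L$ is uniformly monotonically learnable with hints.*

(b) *$\mathcal L$ is uniformly monotonically learnable iff there is a recursive $r$ with $L_a^*\subseteq\{0,\ldots,r(a)\}$ for all $a$.*

(c) *If $\mathcal L$ is prescribed but not uniformly monotonically learnable, then its degree of monotonic synthesis is $\mathbf 0'$.*

**Proof.** If a monotonic learner wavers on $L_a$ above some number, then all elements of $L_a^*$ lie below that number. Indeed, the canonical text for $L_a$ consists of data from each $L_b\supseteq L_a$, so the learner may not drop any element of $L_b$ on it.

(a) For necessity, apply Lemma 4(a) to $V=\{(a,k):k\le a\}$, and let $\varphi_k$ be a monotonic learner with respect to $\mathcal H(V)$. Then $r(a)=\rho(a,k)$ works for all $a\ge k$. Exact learnability is a special case of prescribed learnability.

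For sufficiency, let $N$ be an exact monotonic learner and let $r$ work for all $a\ge n$. Given a hypothesis space and hints for $L_0,\ldots,L_{n-1}$, define $M(\sigma)$ as follows.

- If $N(\sigma)=a<n$, output the hint for $L_a$.
- If $N(\sigma)=a\ge n$ and $L_a\subseteq\mathrm{content}(\sigma)$, output the least $j$ such that $H_j$ agrees with $L_a$ up to $r(a)+|\sigma|$. The inclusion is decidable using $r(a)$.
- Otherwise output "?".

Let $\sigma$ be over $L_b$. In the second case $L_a\subseteq L_b\subseteq\{0,\ldots,r(a)\}$. So whenever $M$ makes a conjecture,
$$H_{M(\sigma)}\cap L_b=L_{N(\sigma)}\cap L_b,$$
and $M$ inherits monotonicity from $N$. On a text for $L_b$, the learner $M$ converges to the hint if $b<n$. If $b\ge n$, then $L_b$ is finite and $M$ converges to its least index.

(b) and (c) Suppose that $r$ works for all $a$. Consider the learner which outputs $a$ if $a\le|\sigma|$ and $\mathrm{content}(\sigma)=L_a$, and "?" if there is no such $a$. It is an exact monotonic learner for $\mathcal L$. The construction in (a) then applies with $n=0$ and uses no hints.

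Now let $\mathcal L$ be prescribed monotonically learnable. If every $L_a^*$ is finite, a finite change makes the function $r$ from (a) work for all $a$. If some $L_a^*$ is infinite, no monotonic learner wavers on $L_a$. By Lemma 4(b), part (a) and Remark 3, the degree of synthesis is then $\mathbf 0'$, and in particular $\mathcal L$ is not uniformly monotonically learnable. ∎
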